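\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Me}{M_n^{\mathrm{easy}}}

\begin{document}

\title{A Short Proof of the Non-Asymptotic Guarantees of the EM Algorithm for Noiseless Mixed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the finite-sample convergence of the Expectation-Maximization (EM) algorithm for noiseless two-component Mixed Linear Regression (2MLR), when neither the regression parameters nor the mixing weights are known.
Luo and Hashemi proved that batches of size linear in the dimension suffice to reach any accuracy in the regression parameters from a nearly orthogonal start, and they bounded the error of the mixing weights.
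We give a short proof of their theorem with the same batch size, initialization condition, iteration counts, error bounds and success probability.
The proof follows one quantity, the tangent of the angle to the ground truth.
One affine recursion for this tangent replaces the first three of the four original stages, and a least-squares residual bound replaces the fourth.
The only results quoted are the standard bound for sub-Gaussian sample covariance matrices and Hoeffding's inequality.
\end{abstract}

\section{Introduction}

In mixed linear regression, each response comes from one of several linear models, and the observer is not told which.
We study the noiseless symmetric model with two components,
\begin{equation}
 y=(-1)^{z+1}\langle x,\theta^\ast\rangle,\qquad x\sim\mathcal N(0,I_d),\qquad \theta^\ast\neq0 .
\end{equation}
The hidden label $z\in\{1,2\}$ is independent of $x$ and has distribution $\pi^\ast=(\pi^\ast(1),\pi^\ast(2))$.
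The EM algorithm~\cite{DLR} estimates $(\theta^\ast,\pi^\ast)$ by alternately inferring the labels and refitting the parameters.

\subsection{Motivation}

The main theorem of Luo and Hashemi~\cite[Theorem~22]{LH25} describes a whole run of EM on this model, from an almost orthogonal start to an arbitrarily small error.
Its proof is long.
It obtains the noiseless update as a limit of the noisy one, using Price's theorem and Stein's lemma, and proves two population convergence rates.
It then needs chi-square factorizations, Bernstein moment estimates, a perturbation lemma for angles and a Bennett-type inequality.
These are combined in four stages with three different measures of progress, and the last stage has two cases.
Our aim is to prove the same theorem without most of this apparatus.

\subsection{Problem Setup and EM Updates}

Without noise, the E-step at $\theta$ gives a sample the label $1$ if $y\langle x,\theta\rangle>0$, and the label $2$ otherwise.
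Define the signed response $b:=\sgn(y\langle x,\theta\rangle)\,y$.
For a batch $\{(x_i,y_i)\}_{i=1}^n$ of independent samples, let $\Sigma:=\frac1n\sum_i x_ix_i^\top$.
The population, Easy EM and standard EM updates of the regression parameters are
\begin{equation}
 M(\theta):=\E[bx],\qquad \Me(\theta):=\frac1n\sum_{i=1}^n b_ix_i,\qquad M_n(\theta):=\Sigma^{-1}\Me(\theta).
\end{equation}
The updated mixing weight $\pi^+(j)$ is the fraction of the batch that receives the label $j$.
These are the noiseless updates of~\cite[Appendix~C]{LH25}.
They do not depend on the current mixing weights.

Each iteration uses its own batch of $n$ samples, independent of the past.
The statement of~\cite[Theorem~22]{LH25} leaves this implicit, but its proof relies on it: bounds proved for a fixed $\theta$ are applied to the random iterates, and their failure probabilities are added.
We use the independence of the batches at that same point and nowhere else.
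Neither proof covers the variant that reuses a single batch throughout, which is the one run in the experiments of~\cite{LH25}.

\subsection{Related Works}

Balakrishnan, Wainwright and Yu~\cite{BWY} proved local convergence of EM for 2MLR by comparing the finite-sample and population updates.
Kwon et al.~\cite{KQCCD} proved global convergence for balanced weights, with a fresh batch at each iteration.
The idea of starting with Easy EM, whose error along $\theta^\ast$ is much smaller than its total error, comes from their paper.
Luo and Hashemi treated unknown weights and identified the cycloid trajectory in~\cite{LH24}, and obtained the present theorem in~\cite{LH25}.
From their proof we keep the use of polar coordinates, the identity~\eqref{eq:resolvent}, and the binomial description of the weight update.

Noiseless EM is an alternating minimization method.
Yi, Caramanis and Sanghavi~\cite{YCS} analyzed that method locally by bounding the contribution of the mislabeled samples.
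Ghosh and Ramchandran~\cite{GR} obtained local convergence of order $3/2$, up to logarithms, from the observation that these samples are few and that each contributes little.
Proposition~\ref{prop:local} rests on the same observation.
For phase retrieval, whose noiseless alternating minimization update is $M_n$, Chandrasekher, Pananjady and Thrampoulidis~\cite{CPT} used Gaussian comparison inequalities to prove global convergence with sharp local order $3/2$, for fresh batches of nearly linear size.

Our global argument is adapted from the analysis of the noisy power method by Hardt and Price~\cite[Lemma~2.3]{HP}.
They track the tangent of an angle under separate bounds on the parallel and total perturbations.
Proposition~\ref{prop:contract} carries their calculation over to the nonlinear map $M$.

\subsection{Main Contributions}

Theorem~\ref{thm:main} is the theorem of~\cite{LH25}, and the contribution here is its proof, which invokes no result from the works above.
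There are three simplifications.
\begin{itemize}
\item \textbf{One Global Recursion:} The tangent satisfies the same affine inequality for Easy EM and standard EM, at both large and small angles. A single induction therefore leads from the initialization to the level of the statistical error.
\item \textbf{One Covariance Bound:} Both $\Sigma$ and $\Me(\theta)$ are blocks of the sample second-moment matrix of $(x,b)$. A standard inequality thus gives every error estimate that the recursion needs.
\item \textbf{Elementary Local Bounds:} A dimension-free residual bound already meets the iteration count of~\cite{LH25}, so neither quadratic convergence nor a case distinction is needed. This bound, and the logarithmic term for the mixing weights, each follow from one exponential moment.
\end{itemize}

\subsection{Notations}

\noindent\textbf{Sub-optimality Angles.}
As in~\cite{LH25}, let $\rho:=\langle\theta,\theta^\ast\rangle/(\|\theta\|\|\theta^\ast\|)$ and $\varphi:=\frac\pi2-\arccos|\rho|$.
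We work with
\[
 \alpha:=\arccos|\rho|,\qquad q=q(\theta):=\tan\alpha=\cot\varphi .
\]
For the iterate $\theta^t$ we write $\rho^t$, $\varphi^t$ and $q_t$.

\noindent\textbf{Mixing Weights.}
Weights always carry a superscript, and a bare $\pi$ is the number.
Put $\pi^\ast_{\min}:=\min_j\pi^\ast(j)$ and $\beta:=\|\pi^\ast-(\frac12,\frac12)\|_1=1-2\pi^\ast_{\min}$.
For $\varepsilon>0$, let $p(\varepsilon,\pi^\ast):=\varepsilon\beta+\pi^\ast_{\min}$, which is positive.

\noindent\textbf{Auxiliary Definitions.}
We write $\vee$ and $\wedge$ for maximum and minimum, $\|\cdot\|$ for the Euclidean or operator norm, and $\log$ for the natural logarithm.
Throughout, $0<\delta\le\frac12$ and
\[
 L:=\log\frac1\delta,\qquad \ell:=\sqrt{\frac Ln},\qquad s:=\sqrt{\frac{d\vee L}{n}} .
\]

\noindent\textbf{Normalization.}
The updates scale with $\|\theta^\ast\|$, and negating $\theta^\ast$ while exchanging the two labels preserves the law of the data.
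In all propositions we therefore take $\|\theta^\ast\|=1$ and fix $\theta$ with $\langle\theta,\theta^\ast\rangle>0$.
We set $g:=\langle x,\theta^\ast\rangle$ and let $W:=\{g\langle x,\theta\rangle<0\}$ be the event that a sample is mislabeled.
Almost surely,
\begin{equation}\label{eq:b}
 b=g-2g\one_W,\qquad |b|=|g| .
\end{equation}

\subsection{Organization}

Section~\ref{sec:pop} treats the population update and its perturbations.
Section~\ref{sec:fin} gives the finite-sample estimates and the convergence theorem.
Their proofs are in Appendices~\ref{app:pop} and~\ref{app:fin}, respectively.

\section{Population Level Analysis in Noiseless Setting}\label{sec:pop}

This section has two parts.
We first describe the mislabeled samples and show that the population update at least halves $q$.
We then show that $q$ still contracts when the update is perturbed.

\begin{proposition}[Mislabeled Samples and Population EM Update]\label{prop:pop}
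We have $\P(W)=\alpha/\pi$.
There is a variable $R\ge0$, independent of $W$, such that $R^2\sim\chi^2(2)$ and $|g|\le qR$ on $W$.
Moreover, $A:=\langle M(\theta),\theta^\ast\rangle$ and $B:=\|M(\theta)-A\theta^\ast\|$ satisfy
\begin{equation}\label{eq:AB}
 A\ge\frac1{2(1+q)},\qquad \frac BA\le\frac q2 .
\end{equation}
\end{proposition}

\begin{remark}
The exact values of $A$ and $B$, computed in~\eqref{eq:cycloid}, parametrize the cycloid of~\cite{LH24}.
The second inequality is~\cite[Proposition~12]{LH25}.
\end{remark}

\begin{proposition}[Contraction of the Tangent under Perturbation]\label{prop:contract}
Let $0<\xi\le\zeta\le\frac1{32}$, and let $\theta^+$ be any vector with
\[
 |\langle\theta^+-M(\theta),\theta^\ast\rangle|\le\xi,\qquad \|\theta^+-M(\theta)\|\le\zeta .
\]
If $q\le1/(16\xi)$, then $\langle\theta^+,\theta^\ast\rangle>0$ and $q(\theta^+)\le\frac34q+3\zeta$.
\end{proposition}

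\begin{remark}
The parallel error $\xi$ limits how close to orthogonal the start may be.
The total error $\zeta$ sets the level to which $q$ contracts.
\end{remark}

\section{Finite-Sample Level Analysis in Noiseless Setting}\label{sec:fin}

We first give three estimates for a single update at a fixed $\theta$, and then state the theorem for the whole run.
Let $K\ge1$ be the absolute constant fixed in Appendix~\ref{app:fin}.
In this section we assume
\begin{equation}\label{eq:size}
 13Ks\le10^{-6}.
\end{equation}
This says that $n\ge C(d\vee L)$ for an absolute constant $C$, which we have not tried to optimize.

\begin{proposition}[Statistical Errors of EM Updates]\label{prop:error}
With probability at least $1-2\delta^4$, we have $\Sigma\succeq\frac12I_d$ and
\[
 |\langle\Me(\theta)-M(\theta),\theta^\ast\rangle|\le K\ell,\qquad
 \|\Me(\theta)-M(\theta)\|\le Ks,\qquad
 \|M_n(\theta)-M(\theta)\|\le Ks .
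\]
\end{proposition}

\begin{proposition}[Statistical Accuracy for Regression Parameters]\label{prop:local}
Outside an event of probability at most $\delta^4$, the condition $\Sigma\succeq\frac12I_d$ implies
\[
 \|M_n(\theta)-\theta^\ast\|\le12\,q\sqrt{q\vee\ell^2}.
\]
\end{proposition}

\begin{remark}
For small $q$, \cite[Proposition~19]{LH25} gives the finer one-step bound $\mathcal O(q^2\vee q^{3/2}\sqrt{d/n}\vee q\ell)$.
We do not recover that bound, and the theorem does not need it.
\end{remark}

\begin{proposition}[Statistical Accuracy for Mixing Weights]\label{prop:weights}
Let $\varepsilon>0$ and suppose $\alpha\le\varepsilon$.
With probability at least $1-2\delta^4$,
\[
 \|\pi^+-\pi^\ast\|_1\le\varepsilon\beta+10\left[\frac{\ell^2}{\log\bigl(1+\ell^2/p(\varepsilon,\pi^\ast)\bigr)}\wedge\ell\right].
\]
\end{proposition}

\begin{theorem}[Finite-Sample Level Convergence, Theorem 22 in~\cite{LH25}]\label{thm:main}
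Let $\theta^\ast\ne0$, $\pi^\ast$ and $\pi^0$ be arbitrary, and let $0<\varepsilon\le1$.
Assume~\eqref{eq:size} and $\varphi^0\ge32K\sqrt{L/n}$.
Define
\[
 T_1:=\left\lceil2\log\frac{d\vee L}{L}\right\rceil,\quad
 T_2:=\left\lceil4\log\frac{n}{d\vee L}\right\rceil,\quad
 T_3:=\left\lceil5\log\log\frac nL\right\rceil,\quad
 T_4:=\left\lceil\frac{4\log(1/\varepsilon)}{\log(n/L)}\right\rceil .
\]
Run $T_1$ iterations of Easy EM and then $T':=T_2+T_3+T_4$ iterations of standard EM.
Put $T:=T_1+T'$, and let $(\theta^{T+1},\pi^{T+1})$ be the next standard EM iterate.
With probability at least $1-T\delta$, we have $\sgn(\rho^{T+1})=\sgn(\rho^0)$ and
\begin{align}
 \frac{\|\theta^{T+1}-\sgn(\rho^{T+1})\theta^\ast\|}{\|\theta^\ast\|}&\le\varepsilon\sqrt{\frac Ln},\label{eq:main1}\\
 \|\pi^{T+1}-\bar\pi^\ast\|_1&\le\varepsilon\beta+10\left[\frac{L/n}{\log\bigl(1+\frac{L/n}{p(\varepsilon,\pi^\ast)}\bigr)}\wedge\sqrt{\frac Ln}\right].\label{eq:main2}
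\end{align}
Here $\bar\pi^\ast=\pi^\ast$ if $\rho^{T+1}>0$, and $\bar\pi^\ast=(\pi^\ast(2),\pi^\ast(1))$ otherwise.
\end{theorem}

\begin{remark}
The iteration counts are those of~\cite{LH25}.
Up to rounding, $T_1=\mathcal O(\log\frac dL)$, and $T_1=0$ when $d\le L$.
For $T_3$, if $d\le L$ then $\log\log\frac nL\le\log\frac n{d\vee L}$.
If $d>L$, then
\[
 \log\log\frac nL=\log\frac{\log(n/L)}{\log(n/d)}+\log\log\frac nd\le\log\frac{\log(n/L)}{\log(n/d)}+\log\frac n{d\vee L}.
\]
Hence
\[
 T'=\mathcal O\left(\Bigl[\log\frac nd\wedge\log\frac nL\Bigr]\vee\log\frac{\log(n/L)}{\log(n/d)}\vee\frac{\log(1/\varepsilon)}{\log(n/L)}\right),
\]
which is the bound stated there.
The hypothesis $\varepsilon\lesssim L/n$ of~\cite{LH25} is not needed.
The convention $\delta\le\frac12$ loses nothing, since $1-T\delta<0$ when $\delta>\frac12$ and $T\ge2$.
\end{remark}

\section{Conclusion}

The convergence theorem of Luo and Hashemi reduces to two scalar inequalities for the tangent of the angle to the ground truth: $q_{t+1}\le\frac34q_t+3Ks$ globally, and $q_{t+1}\le q_t(q_t\vee\ell^2)^{1/4}$ locally.
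The first comes from covariance estimation and the second from the least-squares residual.
The mixing weights enter only in the last iteration, through a binomial count.

\appendices

\section{Population Level Analysis in Noiseless Setting}\label{app:pop}

\begin{proof}[Proof of Proposition~\ref{prop:pop}]
If $\alpha=0$, then $W$ is empty and $M(\theta)=\theta^\ast$, so the claims are trivial.
Otherwise write $\theta/\|\theta\|=\theta^\ast\cos\alpha+u\sin\alpha$ with a unit vector $u\perp\theta^\ast$.
Use polar coordinates $g=R\sin\omega$ and $\langle x,u\rangle=-R\cos\omega$.
Here $R^2\sim\chi^2(2)$, and $\omega$ is uniform on $[0,2\pi)$ and independent of $R$.
Since $\langle x,\theta\rangle=\|\theta\|R\sin(\omega-\alpha)$,
\[
 W=\{\omega\bmod\pi\in(0,\alpha)\}.
\]
So $W$ has probability $\alpha/\pi$ and is independent of $R$, and $|g|\le R\sin\alpha\le qR$ on $W$.

The component of $x$ orthogonal to $\theta^\ast$ and $u$ is centered and independent of $b$.
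By~\eqref{eq:b} and $\E R^2=2$,
\[
 M(\theta)=\theta^\ast-\frac4\pi\int_0^\alpha\sin\omega\,(\theta^\ast\sin\omega-u\cos\omega)\,\mathrm d\omega .
\]
Therefore
\begin{equation}\label{eq:cycloid}
 A=\frac2\pi\Bigl(\frac\pi2-\alpha+\sin\alpha\cos\alpha\Bigr),\qquad B=\frac2\pi\sin^2\alpha .
\end{equation}
As $\frac\pi2-\alpha\ge\cos\alpha$, we have $A\ge\frac2\pi\cos\alpha$ and $A\ge\frac4\pi\sin\alpha\cos\alpha$.
Together with $1/\cos\alpha\le1+q$, these give~\eqref{eq:AB}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
By~\eqref{eq:AB}, $\xi/A\le2\xi(1+q)\le\frac14$, so $\langle\theta^+,\theta^\ast\rangle\ge\frac34A>0$.
The component of $\theta^+$ orthogonal to $\theta^\ast$ has norm at most $B+\zeta$.
Hence
\[
 q(\theta^+)\le\frac43\cdot\frac{B+\zeta}{A}\le\frac23q+\frac83\zeta(1+q)\le\frac34q+3\zeta. \qedhere
\]
\end{proof}

\section{Finite-Sample Level Analysis in Noiseless Setting}\label{app:fin}

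\subsection{Standard Concentration Inequalities}

\begin{fact}[{Covariance Estimation, \cite[Theorem~5.39 and Remark~5.40]{V}}]
There is an absolute constant $K_0\ge1$ with the following property.
Let $w_1,\dots,w_n$ be independent copies of a random vector $w\in\mathbb R^m$ with $\E\exp(\langle w,v\rangle^2/8)\le2$ for all unit vectors $v$.
If $\tau>0$ and $m+\tau\le n$, then with probability at least $1-2e^{-\tau}$,
\[
 \Bigl\|\frac1n\sum_{i=1}^n w_iw_i^\top-\E ww^\top\Bigr\|\le K_0\sqrt{\frac{m+\tau}n}.
\]
\end{fact}

We fix $K:=12K_0$.
Hoeffding's inequality~\cite{H} says that an average of $n$ independent $[0,1]$-valued variables deviates from its mean by more than $r$ with probability at most $2e^{-2nr^2}$.
Finally, for independent copies $Y_i$ of a variable $Y$, Markov's inequality applied to $\exp(\sum_iY_i)$ gives
\begin{equation}\label{eq:markov}
 \E e^Y\le1+a\quad\Longrightarrow\quad \P\Bigl(\frac1n\sum_{i=1}^nY_i>a+4\ell^2\Bigr)\le e^{-4L}=\delta^4 .
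\end{equation}

\subsection{Statistical Error and Statistical Accuracy of EM Updates}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Let $(v,v_0)\in\mathbb R^{d+1}$ be a unit vector, and write $\langle x,v\rangle=\|v\|h$ with $h\sim\mathcal N(0,1)$.
Since $|b|=|g|$, two uses of the Cauchy--Schwarz inequality give
\[
 \E e^{(\langle x,v\rangle+v_0b)^2/8}\le\E e^{(h^2+g^2)/8}\le\E e^{g^2/4}=\sqrt2 .
\]
So the Fact applies to $w=(x,b)$ and, taking $v$ parallel to $\theta^\ast$, to $w=(g,b)$.
Choose $\tau=5L$, so that $2e^{-\tau}\le\delta^4$, $d+1+\tau\le9(d\vee L)$ and $2+\tau\le9L$.
A block of a matrix has norm at most that of the matrix.
Thus, omitting the argument $\theta$, with probability at least $1-2\delta^4$,
\[
 \|\Sigma-I_d\|\le\frac{Ks}4,\qquad \|\Me-M\|\le\frac{Ks}4,\qquad |\langle\Me-M,\theta^\ast\rangle|\le\frac{K\ell}4 .
\]
In particular $\Sigma\succeq\frac12I_d$.
Also $\|M\|\le1$, because $\|M\|^2=\E[b\langle x,M\rangle]\le\|M\|$.
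The bound $\|M_n-M\|\le Ks$ now follows from
\begin{equation}\label{eq:resolvent}
 M_n-M=\Sigma^{-1}\bigl[(\Me-M)-(\Sigma-I_d)M\bigr]. \qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
The error $v:=M_n(\theta)-\theta^\ast$ solves the normal equations $\Sigma v=\frac1n\sum_i(b_i-g_i)x_i$.
So the vector $(\langle x_i,v\rangle)_{i\le n}$ is an orthogonal projection of $(b_i-g_i)_{i\le n}$.
Let $Y:=R^2\one_W/4$.
By~\eqref{eq:b} and Proposition~\ref{prop:pop}, $(b-g)^2\le16q^2Y$.
Since $\E e^{R^2/4}=2$ and $R$ is independent of $W$, we have $\E e^Y=1+\alpha/\pi\le1+q/2$.
Outside the exceptional event of~\eqref{eq:markov}, $\Sigma\succeq\frac12I_d$ therefore implies
\[
 \frac12\|v\|^2\le\frac1n\sum_{i=1}^n\langle x_i,v\rangle^2\le\frac1n\sum_{i=1}^n(b_i-g_i)^2\le16q^2\Bigl(\frac q2+4\ell^2\Bigr)\le72q^2(q\vee\ell^2). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
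Choose $j$ with $\pi^\ast(j)=\pi^\ast_{\min}$, and write $p=p(\varepsilon,\pi^\ast)$.
As $W$ is independent of $z$, a sample receives the label $j$ with probability
\[
 \mu=\pi^\ast_{\min}\Bigl(1-\frac\alpha\pi\Bigr)+(1-\pi^\ast_{\min})\frac\alpha\pi=\pi^\ast_{\min}+\frac{\alpha\beta}\pi\le p .
\]
Put $\lambda:=\log(1+\ell^2/p)$, and let $Y$ equal $\lambda$ if the sample receives the label $j$ and $0$ otherwise.
Then $\E e^Y=1+\mu\ell^2/p\le1+\ell^2$.
By~\eqref{eq:markov}, $\lambda\pi^+(j)\le5\ell^2$ except with probability $\delta^4$.
Also $\lambda\mu\le\lambda p\le\ell^2$.
So both $\pi^+(j)$ and $\mu$ lie in $[0,5\ell^2/\lambda]$.
By Hoeffding's inequality, $|\pi^+(j)-\mu|\le2\ell$ except with probability $2\delta^8\le\delta^4$.
Outside these two events,
\[
 \|\pi^+-\pi^\ast\|_1=2|\pi^+(j)-\pi^\ast_{\min}|\le\frac{2\alpha\beta}\pi+2|\pi^+(j)-\mu|\le\varepsilon\beta+10\Bigl(\frac{\ell^2}\lambda\wedge\ell\Bigr). \qedhere
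\]
\end{proof}

\subsection{Convergence Guarantee for Finite-Sample EM Updates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize so that $\|\theta^\ast\|=1$ and $\rho^0>0$.
The batch that produces $\theta^{t+1}$ is independent of $\theta^t$.
Conditionally on $\theta^t$, we may therefore apply Propositions~\ref{prop:error} and~\ref{prop:local} for each $0\le t\le T$ with $\rho^t>0$.
Likewise we apply Proposition~\ref{prop:weights} at $\theta^T$ if $\rho^T>0$ and $q_T\le\varepsilon$.
The probability that any of these applications fails is at most $(3T+5)\delta^4\le8T\delta^4\le T\delta$.
Assume that none fails.
The rest of the proof is deterministic.

\smallskip
\noindent\textbf{Global contraction.}
The update from $\theta^t$ has total error at most $\zeta:=Ks$.
Its parallel error is at most $\xi_t$, where $\xi_t:=K\ell$ for $t<T_1$ and $\xi_t:=Ks$ for $t\ge T_1$.
Since $(3/4)^4\le1/e$,
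\[
 (3/4)^{T_1}\le\ell/s,\qquad (3/4)^{T_2}\le s^2 .
\]
Also $q_0=\cot\varphi^0\le1/(32K\ell)$.
Hence $(3/4)^tq_0\le1/(32\xi_t)$ for every $t$.
We claim that
\begin{equation}\label{eq:global}
 \rho^t>0\quad\text{and}\quad q_t\le(3/4)^tq_0+12Ks\qquad(0\le t\le T+1).
\end{equation}
This is clear for $t=0$.
If it holds at some $t\le T$, then $q_t\le1/(16\xi_t)$, because $12Ks\le1\le1/(32\xi_t)$ by~\eqref{eq:size}.
Proposition~\ref{prop:contract} then gives~\eqref{eq:global} at $t+1$.
In particular,
\[
 q_t\le\frac{s^2}{32Ks}+12Ks\le13Ks\le10^{-6}\qquad(T_1+T_2\le t\le T).
\]

\noindent\textbf{Local contraction.}
For these $t$ we have $q_t\vee\ell^2\le10^{-6}<24^{-4}$.
By Proposition~\ref{prop:local}, $r:=\|\theta^{t+1}-\theta^\ast\|\le12q_t\sqrt{q_t\vee\ell^2}\le\frac12$.
Thus
\[
 q_{t+1}\le\frac r{1-r}\le24q_t(q_t\vee\ell^2)^{1/2}\le q_t(q_t\vee\ell^2)^{1/4}.
\]
So from time $T_1+T_2$ on, $q_t$ is non-increasing and below $1/e$, and $q_{t+1}\le q_t^{5/4}$ as long as $q_t>\ell^2$.
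Since $(5/4)^5\ge e$, we have $(5/4)^{T_3}\ge\log(n/L)$, and hence $q_{T_1+T_2+T_3}\le L/n=\ell^2$.
Each of the next $T_4$ iterations multiplies $q_t$ by at most $(L/n)^{1/4}$, so $q_T\le\varepsilon\ell^2$.

For the last update, Proposition~\ref{prop:local} gives $\|\theta^{T+1}-\theta^\ast\|\le12\varepsilon\ell^3\le\varepsilon\ell$.
As $\rho^{T+1}>0$ by~\eqref{eq:global}, this is~\eqref{eq:main1}.
The angle between $\theta^T$ and $\theta^\ast$ is at most $q_T\le\varepsilon$, so Proposition~\ref{prop:weights} gives~\eqref{eq:main2}.
\end{proof}

\end{document}
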